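\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\corr}{corr}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\mtp}{\mathrm{MTP}_2}

\title[Association and Gaussian width]{Association and Gaussian width in elliptical partial correlation graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the elliptical family, total positivity forces Gaussianity as soon as the partial correlation graph misses an edge. We ask for which correlation matrices the weaker property of association forces Gaussianity, and how much tail dependence the other matrices allow. The answer involves the Gaussian width $w$, the expected maximum of a normal vector with the given correlations.

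Every finite connected graph with nonnegative partial correlations carries non-Gaussian associated elliptical distributions. An infinite positive definite correlation matrix does so if and only if its entries have a positive lower bound and its Gaussian process is bounded. When all correlations are at least $\rho>0$, the largest tail dependence compatible with association lies between $(2\rho-o(1))/w^2$ and $(2+o(1))/w^2$ as $w\to\infty$. For star graphs on $d$ vertices we find the exact constant, and show that the t-distribution becomes approximately associated at $\frac{1-\rho}{\rho}\log d$ degrees of freedom. The main tool is a sharp form of Pitt's inequality: for a positively correlated normal vector, the least correlated increasing events of given probabilities are coordinate half-spaces.
\end{abstract}

\maketitle

\section{Introduction}

Positive dependence in elliptical distributions has mostly been studied through total positivity of order two, or $\mtp$ \citep{sampson,abdous,agrawal}. \citet{rz} showed that this notion fits poorly with graphical modelling. By their Theorem~4.8, an elliptical distribution that is $\mtp$, or just conditionally increasing, is Gaussian if a single partial correlation vanishes. Their Theorem~4.19 shows that even on the complete graph the admissible $\mtp$ generators shrink towards the Gaussian one as the dimension grows. They therefore work with a weaker requirement, that all partial correlations be nonnegative. This defines a positive partial correlation graph (PPG). It leaves the tails free, but gives up the best known consequence of $\mtp$.

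\begin{defn}
A random vector $X$ is \emph{associated} if $\cov(g(X),h(X))\ge0$ for all bounded measurable increasing functions $g,h$. An infinite sequence is associated if all its finite subvectors are.
\end{defn}

Here increasing means nondecreasing in each coordinate. \citet{pitt} proved that a normal vector is associated exactly when its correlations are nonnegative. In this paper we fix a correlation matrix $\Sigma$, let the elliptical distribution $X\sim E(0,\Sigma)$ vary, and ask two things. For which $\Sigma$ does association force $X$ to be Gaussian? When it does not, how much tail dependence can $X$ have?

We measure tail dependence as \citet{rz} do, by the number $\lambda=\lambda(X)$ in the identity
\begin{equation}\label{eq:lambda}
\corr(X_i^2,X_j^2)\;=\;\lambda+(1-\lambda)\Sigma_{ij}^2 .
\end{equation}
It equals $0$ for the normal distribution and $1/(k-1)$ for the t-distribution with $k>4$ degrees of freedom.

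\begin{defn}
Let $\Sigma$ be a correlation matrix and $Z\sim N(0,\Sigma)$. Put
$$
\rho=\min_{i,j}\Sigma_{ij},\qquad w=\E\max_iZ_i,\qquad \gamma=\cov\big(\max_iZ_i,\,\min_iZ_i\big).
$$
We call $w$ the \emph{Gaussian width} of $\Sigma$. If $\rho\ge0$, let $\Lambda(\Sigma)$ be the supremum of $\lambda(X)$ over all associated $X\sim E(0,\Sigma)$.
\end{defn}

Neither missing edges nor the dimension turn out to be the obstacle. Every finite connected PPG carries non-Gaussian associated distributions (Corollary~\ref{cor:graph}). For infinitely many variables, Theorem~\ref{th:infinite} gives the following answer.
\begin{quote}
An infinite positive definite correlation matrix $\Sigma$ admits a non-Gaussian associated elliptical sequence if and only if $\inf_{i,j}\Sigma_{ij}>0$ and the Gaussian process with covariance $\Sigma$ is almost surely \textbf{bounded}.
\end{quote}
Theorem~\ref{th:main} is the quantitative counterpart. It shows that $\Lambda(\Sigma)$ has order $(1+w)^{-2}$ whenever $\rho$ is bounded away from zero, in any dimension, and that
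$$
2\rho-o(1)\;\le\;w^2\Lambda(\Sigma)\;\le\;2\gamma+o(1)\qquad\text{as }w\to\infty,
$$
where $\gamma\le 1$. The two sides agree for the one-factor model with equal loadings, whose graph is a star. There we obtain $\Lambda(\Sigma)\sim\rho/((1-\rho)\log d)$ in dimension $d$.

It is easy to see why the width matters. A common random scale moves the largest coordinate up and the smallest one down, although both are increasing functions of $X$. The harder part is to show that no other pair of increasing functions does much worse. For this we prove in Theorem~\ref{th:pitt} that, if $\rho\ge0$, any two increasing events of $Z$ are at least as correlated as two half-spaces that have the same probabilities and whose defining variables have correlation $\rho$.

The closest earlier result to this inequality that we know is Proposition~2.2 of \citet{muirhead}. It bounds the covariance of two increasing events from below by $\rho$ after integrating over their translates, whereas we need a bound for each single pair. The inequality of \citet{borell85} has a similar form, but it concerns arbitrary events and gives no positive lower bound on the covariance. Other quantitative correlation inequalities are stated in terms of influences \citep{kms,dns}. Our proof uses the interpolating function of \citet{mn}, applied to Brownian martingales as in \citet{eldan}. The use of isoperimetry for translates of increasing events also appears in \citet{muirhead}. For negative dependence, characterizations of Gaussianity in the elliptical family are given by \citet{klw}.

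Section~\ref{sec:review} collects background. Section~\ref{sec:gauss} proves the Gaussian inequalities, and Section~\ref{sec:main} applies them to elliptical distributions. Section~\ref{sec:ex} treats the t-distribution and star graphs.

Unless stated otherwise, $\Sigma$ is a positive definite $d\times d$ correlation matrix with $d\ge2$, and $Z\sim N(0,\Sigma)$. We write $\Phi,\varphi$ for the standard normal distribution function and density, and $\Phi_r,\varphi_r$ for their bivariate versions with correlation $r$. The vector of ones is $\one$. Association is invariant under strictly increasing transformations of the coordinates. Hence centering and scaling lose nothing, and the results apply to a transelliptical vector through its latent elliptical vector.

\section{Elliptical distributions and association}\label{sec:review}

\subsection{Stochastic representation and tail dependence}

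We write $X\sim E(0,\Sigma)$ if $X$ is distributed as $\xi\,\Sigma^{1/2}U$, where $U$ is uniform on the unit sphere and $\xi\ge0$ is independent of $U$; see \citet{fkn}. We assume $0<\E\xi^2<\infty$. The vector $Z$ corresponds to $\xi=D$ with $D^2\sim\chi^2_d$. If $g\ge0$ is positively homogeneous of degree $n$, it follows that
\begin{equation}\label{eq:homog}
\E g(X)\;=\;\frac{\E\xi^n}{\E D^n}\,\E g(Z).
\end{equation}
Define
$$
\kappa\;=\;\frac{\E X_1^4}{3(\E X_1^2)^2}\;=\;\frac{\E\xi^4/\E D^4}{(\E\xi^2/\E D^2)^2},
\qquad\qquad
\lambda\;=\;\frac{\kappa-1}{3\kappa-1},
$$
with $\lambda=1/3$ if $\kappa=\infty$. For finite $\kappa$, equation \eqref{eq:homog} and $\E Z_i^2Z_j^2=1+2\Sigma_{ij}^2$ give \eqref{eq:lambda}. Since $\kappa>1/3$, we always have
\begin{equation}\label{eq:lamkap}
\lambda\;\le\;\min\{1/3,\;(\kappa-1)/2\}.
\end{equation}
A \emph{scale mixture of normals} is a vector $X=\sqrt T\,Z$ with $T\ge0$ independent of $Z$. It has $\kappa-1=\var(T)/(\E T)^2$, and it is Gaussian only if $T$ is constant.

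\subsection{Basic properties of association}

A Borel set is called increasing if its indicator is increasing. It is \emph{proper} if it is neither empty nor the whole space.

\begin{prop}[\citealp{epw}]\label{prop:epw}
A vector $X$ is associated if and only if $\P(X\in A\cap B)\ge\P(X\in A)\P(X\in B)$ for all proper increasing sets $A,B$. Association is preserved by increasing maps and by convergence in distribution.
\end{prop}

For square integrable $V,V'$ we have Hoeffding's formula
\begin{equation}\label{eq:hoeffding}
\cov(V,V')\;=\;\iint\cov\big(\ind\{V>x\},\ind\{V'>y\}\big)\,dx\,dy .
\end{equation}
It implies that an associated and uncorrelated pair is independent \citep{lehmann}.

\subsection{Gaussian inequalities}

Let $G$ be a standard normal vector. The isoperimetric inequality \citep{st,borell75} states that if $\P(G\in A)=\Phi(a)$, then $G$ lies within Euclidean distance $\epsilon$ of $A$ with probability at least $\Phi(a+\epsilon)$.

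The variables $M=\max_iZ_i$ and $N=-\min_iZ_i$ have the same law, with mean $w\ge0$. By Theorem~5.8 of \citet{blm},
\begin{equation}\label{eq:conc}
\var(M)\le1,\qquad \P\big(\pm(M-w)\ge s\big)\le e^{-s^2/2}\quad\text{for }s\ge0 .
\end{equation}
In particular $|\gamma|\le1$.

Finally, the identity of \citet{plackett} states that
\begin{equation}\label{eq:plackett}
\Phi_r(a,b)-\Phi(a)\Phi(b)\;=\;\int_0^r\varphi_s(a,b)\,ds .
\end{equation}
We denote the Gaussian copula by $\Gamma_r(p,q)=\Phi_r(\Phi^{-1}(p),\Phi^{-1}(q))$. It is continuous in $(r,p,q)\in[0,1]^3$, and it is increasing and $1$-Lipschitz in each of $p$ and $q$.

\section{Increasing events under the Gaussian distribution}\label{sec:gauss}

\subsection{Gradient bounds}

For a proper increasing set $A$, $t>0$ and $x\in\R^d$, let
$$
u_A(t,x)=\P(x+\sqrt t\,Z\in A),\qquad v_A(t,x)=\Phi^{-1}(u_A(t,x)).
$$
Both $A$ and its complement contain a translated orthant, so $0<u_A<1$. Both functions are smooth. Gradients are taken in $x$, and $\nabla u_A=\varphi(v_A)\nabla v_A$.

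The first two bounds below are known; see Corollary~2.6 of \citet{muirhead} for (i) and \citet{bl} for (ii). We include their short proofs.

\begin{lem}\label{lem:grad}
The entries of $\nabla v_A(t,x)$ are nonnegative, and
\begin{enumerate}
\item[(i)] $\one^T\nabla v_A\ge t^{-1/2}$,
\item[(ii)] $\nabla v_A^T\,\Sigma\,\nabla v_A\le t^{-1}$,
\item[(iii)] $\one^T\nabla v_A\le(\rho t)^{-1/2}$ if $\rho>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Nonnegativity holds because $A$ is increasing. Fix $(t,x)$, write $v=v_A(t,x)$, and let $\tilde A=\{y:x+\sqrt t\,\Sigma^{1/2}y\in A\}$. Then $\P(G\in\tilde A)=\Phi(v)$.

The rows of $\Sigma^{1/2}$ are unit vectors. So if $y$ is within distance $\epsilon$ of a point of $\tilde A$, then $x+\epsilon\sqrt t\,\one+\sqrt t\,\Sigma^{1/2}y\in A$. The isoperimetric inequality gives $v_A(t,x+\epsilon\sqrt t\,\one)\ge v+\epsilon$, and (i) follows as $\epsilon\to0$.

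Differentiating $u_A(t,x+\sqrt t\,\Sigma^{1/2}y)=\P(G+y\in\tilde A)$ at $y=0$ gives
$\sqrt t\,\Sigma^{1/2}\nabla u_A=\E[G\,\ind_{\tilde A}(G)]$. For every unit vector $e$,
$$
\E[e^TG\,\ind_{\tilde A}(G)]=\E[(e^TG+v)\ind_{\tilde A}(G)]-v\Phi(v)\le\E(e^TG+v)_+-v\Phi(v)=\varphi(v).
$$
Thus $\sqrt t\,\|\Sigma^{1/2}\nabla v_A\|_2\le1$, which is (ii).

Since $\nabla v_A\ge0$, we have $\rho(\one^T\nabla v_A)^2\le\nabla v_A^T\Sigma\nabla v_A$. Hence (ii) implies (iii).
\end{proof}

\subsection{A sharp form of Pitt's inequality}

\begin{thm}\label{th:pitt}
Let $Z\sim N(0,\Sigma)$, where the correlation matrix $\Sigma$ may be singular. Let $A$ and $B$ be increasing sets that depend only on the coordinates in $I$ and in $J$, respectively, where $I$ and $J$ may overlap. If $r\in[0,1]$ and $\Sigma_{ij}\ge r$ for all $i\in I$, $j\in J$, then
\begin{equation}\label{eq:pitt}
\P(Z\in A\cap B)\;\ge\;\Gamma_r\big(\P(Z\in A),\,\P(Z\in B)\big).
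\end{equation}
Equality holds for $A=\{x_i>a\}$ and $B=\{x_j>b\}$ whenever $\Sigma_{ij}=r$.
\end{thm}

\begin{proof}
The equality statement follows from the definition of $\Gamma_r$. For the inequality we may assume that $A,B$ are proper and, by continuity, that $r<1$.

Suppose first that $\Sigma$ is positive definite. Let $Z(s)$, $0\le s\le1$, be a Brownian motion with $Z(s)\sim N(0,s\Sigma)$. For $s<1$ define
$$
P_s=u_A(1-s,Z(s)),\qquad Q_s=u_B(1-s,Z(s)).
$$
These are the conditional probabilities of $\{Z(1)\in A\}$ and $\{Z(1)\in B\}$ given the path up to time $s$. They are martingales, with $dP_s=\nabla u_A^T\,dZ(s)$ and $dQ_s=\nabla u_B^T\,dZ(s)$. As $s\to1$ they converge almost surely to the indicators of the two events.

With $p=\Phi(a)$ and $q=\Phi(b)$ we have $\partial_p\Gamma_r=\Phi\big((b-ra)/\sqrt{1-r^2}\big)$, and therefore
$$
\partial_{pp}\Gamma_r=-\frac{r\varphi_r(a,b)}{\varphi(a)^2},\qquad
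\partial_{pq}\Gamma_r=\frac{\varphi_r(a,b)}{\varphi(a)\varphi(b)},\qquad
\partial_{qq}\Gamma_r=-\frac{r\varphi_r(a,b)}{\varphi(b)^2}.
$$
By It\^o's formula, the drift of $\Gamma_r(P_s,Q_s)$ is
$$
\tfrac12\varphi_r(v_A,v_B)\Big(2\,\nabla v_A^T\Sigma\nabla v_B-r\,\nabla v_A^T\Sigma\nabla v_A-r\,\nabla v_B^T\Sigma\nabla v_B\Big),
$$
evaluated at $(t,Z(s))$ with $t=1-s$. The two gradients are nonnegative and are supported on $I$ and $J$. So Lemma~\ref{lem:grad}(i) gives
$$
\nabla v_A^T\Sigma\nabla v_B\;\ge\;r\,(\one^T\nabla v_A)(\one^T\nabla v_B)\;\ge\;r/t .
$$
By Lemma~\ref{lem:grad}(ii), each of the two subtracted terms is at most $r/t$. The drift is therefore nonnegative, and the bounded process $\Gamma_r(P_s,Q_s)$ is a submartingale. It starts at the right side of \eqref{eq:pitt}. Since $\Gamma_r(p,q)=pq$ on $\{0,1\}^2$, it converges to $\ind_{A\cap B}(Z(1))$. Taking expectations proves \eqref{eq:pitt}.

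Now let $\Sigma$ be singular, and suppose that $A,B$ are closed. For $\eta>0$ the set $A_\eta=A-\eta\one$ is closed and increasing, and its interior contains $A$. Define $B_\eta$ likewise. Apply the first part to these sets and to $\sqrt{1-\epsilon}\,Z+\sqrt\epsilon\,G$, where $G$ is independent of $Z$, with $(1-\epsilon)r$ in place of $r$. As $\epsilon\to0$, the portmanteau theorem gives
$$
\P(Z\in A_\eta\cap B_\eta)\;\ge\;\Gamma_r\big(\P(Z\in A),\P(Z\in B)\big).
$$
The sets $A_\eta\cap B_\eta$ decrease to $A\cap B$ as $\eta\downarrow0$, which settles the closed case. A general increasing set $A$ is approximated in probability from inside by the closed increasing sets $\{x:x_I\ge y_I\text{ for some }y\in A_0\}$, with $A_0\subseteq A$ compact. The same holds for $B$, and the proof is complete.
\end{proof}

For $r=0$ this is Pitt's theorem. For $r>0$ it gives a positive margin, which is the best possible for each pair of probabilities, however small. We use this margin to absorb the effect of a random scale.

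\subsection{Change of scale}

The next lemma is where the Gaussian width enters. It bounds the sensitivity of an increasing event to scale with no reference to the dimension.

\begin{lem}\label{lem:scale}
Let $\rho>0$, let $A$ be a proper increasing set, and put $a(t)=\Phi^{-1}\big(\P(\sqrt t\,Z\in A)\big)$. If $|\log(t'/t)|\le\delta\le\sqrt\rho/3$, then
$$
|a(t')-a(t)|\;\le\;\frac{\delta}{\sqrt\rho}\,\big(w+2+|a(t)|\big).
$$
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:ode}
\Big|\frac{d\,a(t)}{d\log t}\Big|\;\le\;\frac{w+2+|a(t)|}{\sqrt{2\rho}} .
\end{equation}
After rescaling $A$, it is enough to do so at $t=1$. Write $a=a(1)$ and $u=u_A$. For $t>1/2$ we have
$$
u(t,x)=\E\,u\big(\tfrac12,\;x+\sqrt{t-1/2}\;Z\big),
$$
and we may differentiate under the expectation because $\nabla u(\frac12,\cdot)$ is bounded. Let $Q=\one^T\nabla u(\frac12,Z/\sqrt2)$. Since $\nabla u\ge0$,
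$$
\sqrt2\,\partial_tu(1,0)=\E\big[Z^T\nabla u(\tfrac12,Z/\sqrt2)\big]\;\in\;\big[-\E(NQ),\;\E(MQ)\big].
$$
By Lemma~\ref{lem:grad}(iii),
$$
0\le Q\le\varphi(0)\sqrt{2/\rho}=\frac1{\sqrt{\pi\rho}},\qquad
\E Q=\one^T\nabla u(1,0)\le\frac{\varphi(a)}{\sqrt\rho}.
$$
By \eqref{eq:conc},
$$
\E(M-w-|a|)_+\;\le\;\int_{|a|}^\infty e^{-s^2/2}\,ds\;\le\;\sqrt{\pi/2}\;e^{-a^2/2}\;=\;\pi\varphi(a).
$$
Together these give
$$
\E(MQ)\;\le\;(w+|a|)\,\E Q+\frac{\E(M-w-|a|)_+}{\sqrt{\pi\rho}}\;\le\;\frac{\varphi(a)}{\sqrt\rho}\,\big(w+|a|+\sqrt\pi\big).
$$
The same bound holds for $\E(NQ)$. The derivative in \eqref{eq:ode} equals $\partial_tu(1,0)/\varphi(a)$, and $\sqrt\pi<2$, so \eqref{eq:ode} follows.

By \eqref{eq:ode}, $\log(w+2+|a(t)|)$ is a $(2\rho)^{-1/2}$-Lipschitz function of $\log t$. So between $t$ and $t'$, the right side of \eqref{eq:ode} exceeds its value at $t$ by a factor of at most $e^{1/(3\sqrt2)}<\sqrt2$. Integrating \eqref{eq:ode} proves the lemma.
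\end{proof}

\section{Association in elliptical distributions}\label{sec:main}

We first construct associated scale mixtures for every $\Sigma$ with positive entries. We then characterize when association forces Gaussianity, and finally determine the size of $\Lambda(\Sigma)$.

\subsection{Associated scale mixtures}

Let $\rho>0$ and $X=\sqrt T\,Z$ with $T>0$. Given proper increasing sets $A,B$, define $z(t)=(a(t),b(t))$ by
$$
\Phi(a(t))=\P(\sqrt t\,Z\in A),\qquad \Phi(b(t))=\P(\sqrt t\,Z\in B).
$$
For points $z=(a,b)$ and $z'=(a',b')$ of the plane, let
$$
\Psi_\rho(z,z')=\Phi_\rho(a,b)+\Phi_\rho(a',b')-\Phi(a)\Phi(b')-\Phi(a')\Phi(b).
$$
If $T'$ is an independent copy of $T$, then Theorem~\ref{th:pitt}, applied conditionally on $T$, yields
\begin{equation}\label{eq:reduce}
2\cov\big(\ind_A(X),\ind_B(X)\big)\;\ge\;\E\,\Psi_\rho\big(z(T),z(T')\big).
\end{equation}
This reduces association in any dimension to an inequality in four real variables.

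\begin{lem}\label{lem:plane}
Let $0<\rho<1$ and $m=\max\{\|z\|_\infty,\|z'\|_\infty\}$. If $\|z-z'\|_\infty\le\frac\rho5\max\{1,m\}$, then $\Psi_\rho(z,z')\ge0$.
\end{lem}

\begin{proof}
Put $r=\rho/2$ and $\Delta=\|z-z'\|_\infty$. By \eqref{eq:plackett}, $\Psi_\rho\ge\Psi_r$ and
\begin{equation}\label{eq:psi}
\Psi_r(z,z')=\int_0^r\big(\varphi_s(z)+\varphi_s(z')\big)\,ds+\big(\Phi(a)-\Phi(a')\big)\big(\Phi(b)-\Phi(b')\big).
\end{equation}

Suppose $m\le1$. On $[-1,1]^2$ we have $2\pi\varphi_s\ge e^{-1/(1-s)}\ge e^{-2}$ for $0\le s\le1/2$. Hence $2\pi\Psi_r\ge\rho e^{-2}-\Delta^2\ge\rho e^{-2}-\rho^2/25>0$.

Suppose $m>1$. Expression \eqref{eq:psi} is unchanged if we exchange $z$ and $z'$, exchange the two coordinates, or negate both points. So we may assume $a=-m$. Then $a,a'\le-4m/5$ and $|b|,|b'|\le m$. We have
$$
\Phi_r(a,b)=\int_{-\infty}^a\Phi\Big(\frac{b-rx}{\sqrt{1-r^2}}\Big)\varphi(x)\,dx\;\ge\;\Phi(a)\,\Phi\Big(\frac{b-ra}{\sqrt{1-r^2}}\Big).
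$$
Since $1\le(1-r^2)^{-1/2}\le1+r/3$ for $0\le r\le1/2$,
$$
\frac{b-ra}{\sqrt{1-r^2}}\;\ge\;b-\frac{rm}3+\frac{4rm}5\;=\;b+\frac{7\rho m}{30}\;\ge\;b+\Delta\;\ge\;b'.
$$
Thus $\Phi_r(a,b)\ge\Phi(a)\Phi(b')$. This used only $a\le-4m/5$ and $|b|\le m$, so likewise $\Phi_r(a',b')\ge\Phi(a')\Phi(b)$. Adding the two inequalities gives $\Psi_r\ge0$.
\end{proof}

\begin{thm}\label{th:mixture}
Suppose $\rho>0$. If $\log T$ takes its values in an interval of length
$$
\delta\;=\;\frac{\rho^{3/2}}{5(w+3)},
$$
then the scale mixture $X=\sqrt T\,Z$ is associated.
\end{thm}

\begin{proof}
Fix proper increasing sets $A,B$. Let $\log t$ and $\log t'$ lie in the interval, and put $m=\max\{\|z(t)\|_\infty,\|z(t')\|_\infty\}$. Since $\delta\le\sqrt\rho/3$, Lemma~\ref{lem:scale} gives
$$
\|z(t)-z(t')\|_\infty\;\le\;\frac{\delta\,(w+2+m)}{\sqrt\rho}\;\le\;\frac{\delta\,(w+3)}{\sqrt\rho}\max\{1,m\}\;=\;\frac\rho5\max\{1,m\}.
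$$
By Lemma~\ref{lem:plane}, the right side of \eqref{eq:reduce} is nonnegative.
\end{proof}

\subsection{When association forces Gaussianity}

The partial correlation graph joins $i\ne j$ when $K_{ij}\ne0$, where $K=\Sigma^{-1}$. It is a PPG when $K_{ij}\le0$ for all $i\ne j$.

\begin{cor}\label{cor:graph}
A non-Gaussian associated $X\sim E(0,\Sigma)$ exists if and only if $\rho>0$. For a PPG, this holds if and only if the graph is connected.
\end{cor}

\begin{proof}
If $\rho>0$, take a nonconstant $T$ in Theorem~\ref{th:mixture}. Conversely, association implies $\rho\ge0$. If $\Sigma_{ij}=0$, then $X_i$ and $X_j$ are independent by \eqref{eq:hoeffding}. An elliptical vector with two independent coordinates is Gaussian \citep[Lemmas~4 and~5]{kelker}.

For a PPG, let $R\ge0$ be the matrix of partial correlations, with zero diagonal. Up to a positive diagonal scaling, $K$ equals $I_d-R$. Positive definiteness and the Perron--Frobenius theorem show that $R$ has spectral radius below one. So $\Sigma$ is a positive diagonal scaling of $\sum_{n\ge0}R^n$, and $\Sigma_{ij}>0$ exactly when a path joins $i$ and $j$.
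\end{proof}

\begin{rem}
The discussion after Definition~4.10 in \citet{rz} suggests that a zero entry of $K$ is also an obstacle to association. By Corollary~\ref{cor:graph}, zeros rule out non-Gaussian association in a PPG only when they disconnect the graph. There is no conflict with their Theorem~4.8, whose proof needs the \emph{conditional} distributions to be associated.
\end{rem}

Now let $\Sigma$ be an infinite matrix whose leading blocks $\Sigma^{(n)}$ are positive definite correlation matrices. Let $Z=(Z_1,Z_2,\ldots)$ be the centered Gaussian process with covariance $\Sigma$. A sequence $X$ is \emph{elliptical with matrix $\Sigma$} if $(X_1,\ldots,X_n)\sim E(0,\Sigma^{(n)})$ for every $n$. By the theorem of \citet{schoenberg}, every such sequence is distributed as $SZ$, with $S\ge0$ independent of $Z$; see \citet[Section~2.6]{fkn}.

\begin{thm}\label{th:infinite}
There is a non-Gaussian associated elliptical sequence with matrix $\Sigma$ if and only if
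$$
\inf_{i,j}\Sigma_{ij}>0\qquad\text{and}\qquad\sup_i|Z_i|<\infty\quad\text{almost surely}.
$$
\end{thm}

\begin{proof}
The widths $w_n$ of $\Sigma^{(n)}$ increase to a limit $w_\infty\le\infty$. If $w_\infty<\infty$, then $Z$ is almost surely bounded, by monotone convergence and symmetry. If $w_\infty=\infty$, then \eqref{eq:conc} gives
\begin{equation}\label{eq:lln}
w_n^{-1}\big(\max_{i\le n}Z_i,\;\min_{i\le n}Z_i\big)\;\longrightarrow\;(1,-1)\quad\text{in probability},
\end{equation}
so $Z$ is almost surely unbounded. The second condition is thus equivalent to $w_\infty<\infty$.

Suppose both conditions hold, and let $\rho_\infty=\inf_{i,j}\Sigma_{ij}$. Choose a nonconstant $T$ with $\log T$ in an interval of length $\rho_\infty^{3/2}/(5(w_\infty+3))$. By Theorem~\ref{th:mixture}, every initial segment of $\sqrt T\,Z$ is associated.

Conversely, let $X=SZ$ be associated, with $S$ nonconstant. If $w_\infty=\infty$, then \eqref{eq:lln} and Proposition~\ref{prop:epw} show that $(S,-S)$ is associated. This gives $-\var(\arctan S)\ge0$, a contradiction.

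It remains to bound the correlations. Let $q(s)=\P(sZ_1>1)$, which is strictly increasing on $[0,\infty)$, and fix $i\ne j$. Association gives $\Sigma_{ij}\ge0$ and
$$
\P(X_i>1,\,X_j<-1)\;\le\;(\E q(S))^2 .
$$
On the other hand, apply \eqref{eq:plackett} to $(-Z_i,Z_j)$ conditionally on $S$, and use $\varphi_s\le(2\pi\sqrt{1-s^2})^{-1}$. This gives
$$
\P(X_i>1,\,X_j<-1)\;\ge\;\E\,[q(S)^2]-\frac1{2\pi}\arcsin\Sigma_{ij}.
$$
Hence $\arcsin\Sigma_{ij}\ge2\pi\var(q(S))>0$, uniformly in $i$ and $j$.
\end{proof}

\subsection{The largest tail dependence}

Theorem~\ref{th:mixture} allows the scale to fluctuate by an amount of order $1/w$. To obtain the right constant we need a particular mixing law. Let $[y]_L=\max\{-L,\min\{y,L\}\}$, and let $W$ be a standard normal variable independent of $Z$.

\begin{prop}\label{prop:sharp}
Let $0<\rho_0<1$, $0<\sigma<\sqrt{\rho_0}$ and $L>0$. There is $w_0=w_0(\rho_0,\sigma,L)$ such that
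$$
X\;=\;\Big(1+\frac{\sigma[W]_L}{w}\Big)Z
$$
is associated for every $\Sigma$, of any dimension, with $\rho\ge\rho_0$ and $w\ge w_0$.
\end{prop}

\begin{proof}
Throughout, ``large $w$'' means large in terms of $\rho_0,\sigma,L$ only. Fix proper increasing sets $A,B$, and put $p=\P(X\in A)$ and $q=\P(X\in B)$.

\emph{Step 1: an inequality with a small additive error.}
Choose $\epsilon>0$ and $s$ with $(1+\epsilon)\sigma<s<\sqrt{\rho_0}$. Define
$$
F(x,y)=x+\frac\sigma w\,[y]_L\,[x]_{(1+\epsilon)w},\qquad\tilde X_i=F(Z_i,W).
$$
We have $\tilde X=X$ unless $\|Z\|_\infty>(1+\epsilon)w$. By \eqref{eq:conc}, that event has probability at most $\eta=2e^{-\epsilon^2w^2/2}$.

The second term of $F$ is $(\sigma L/w)$-Lipschitz in $x$ and $(1+\epsilon)\sigma$-Lipschitz in $y$. So if $x'-x\ge s|y'-y|$, then for large $w$
$$
F(x',y')-F(x,y)\;\ge\;(x'-x)\Big(1-\frac{\sigma L}w-\frac{(1+\epsilon)\sigma}s\Big)\;\ge\;0 .
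$$
In other words, $F$ is increasing in the coordinates $(x+sy,\,x-sy)$. Therefore $\tilde X$ is an increasing function of the $2d$-dimensional normal vector $(Z+sW\one,\,Z-sW\one)$. All correlations of this vector are at least
$$
r=\frac{\rho_0-s^2}{1+s^2}>0 .
$$
Theorem~\ref{th:pitt} applies to the events $\{\tilde X\in A\}$ and $\{\tilde X\in B\}$. Since $\Gamma_r$ is $1$-Lipschitz in each argument, we obtain
\begin{equation}\label{eq:bulk}
\P(X\in A\cap B)\;\ge\;\Gamma_r(p,q)-3\eta .
\end{equation}

\emph{Step 2: control of the scale.}
Let $H=240L\rho_0^{-3/2}$ and assume $w\ge\max\{2,H\}$. Then $X=\sqrt T\,Z$ with $|\log T|\le3L/w\le\sqrt{\rho_0}/3$. Put $m_0=\|z(1)\|_\infty$. For every value $t$ of $T$, Lemma~\ref{lem:scale} gives
\begin{equation}\label{eq:osc}
\|z(t)-z(1)\|_\infty\;\le\;\frac{3L\,(2w+m_0)}{w\sqrt{\rho_0}}\;\le\;\frac{\rho_0}{40}\,(H+m_0).
\end{equation}

\emph{Step 3: two cases.}
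If $m_0\ge H$, the right side of \eqref{eq:osc} is at most $\rho_0m_0/20$. Any two values $t,t'$ of $T$ then satisfy $\|z(t)\|_\infty\ge m_0/2$ and
$$
\|z(t)-z(t')\|_\infty\;\le\;\frac{\rho_0m_0}{10}\;\le\;\frac\rho5\,\|z(t)\|_\infty .
$$
Lemma~\ref{lem:plane} and \eqref{eq:reduce} give $\P(X\in A\cap B)\ge pq$.

If $m_0<H$, then $\|z(T)\|_\infty\le2H$ by \eqref{eq:osc}, so $p,q\in[\Phi(-2H),\Phi(2H)]$. By \eqref{eq:plackett}, $\Gamma_r(p,q)-pq$ has a positive minimum over this square. The minimum depends only on $r$ and $H$, so it exceeds $3\eta$ for large $w$. Now \eqref{eq:bulk} gives $\P(X\in A\cap B)\ge pq$.
\end{proof}

The upper bounds in the next theorem cover all elliptical distributions, including those that are not scale mixtures.

\begin{thm}\label{th:main}
There is a universal constant $C$ such that every $\Sigma$ with $\rho\ge0$ satisfies
\begin{equation}\label{eq:order}
\frac{\rho^3}{225\,(w+3)^2}\;\le\;\Lambda(\Sigma)\;\le\;\frac{C}{(w+3)^2}.
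\end{equation}
Moreover, as $w\to\infty$, uniformly over all such $\Sigma$ of all dimensions,
\begin{equation}\label{eq:const}
2\rho-o(1)\;\le\;w^2\Lambda(\Sigma)\;\le\;2\gamma+O(1/w).
\end{equation}
\end{thm}

\begin{proof}
\emph{Upper bounds.}
Let $X\sim E(0,\Sigma)$ be associated. The function $g(x)=(\max_ix_i)_+^2$ is increasing and $h(x)=g(-x)$ is decreasing. Truncation and monotone convergence give $\E[g(X)h(X)]\le\E g(X)\,\E h(X)$. By \eqref{eq:homog}, this reads
\begin{equation}\label{eq:kappa}
\kappa\;\E\big[M_+^2N_+^2\big]\;\le\;\big(\E M_+^2\big)^2 .
\end{equation}
Put $\nu=\var(M)\le1$. The right side is at most $(w^2+\nu)^2$.

By \eqref{eq:conc}, each moment of $M-w$ and of $N-w$ is bounded by a universal constant. Also $\cov(M,N)=-\gamma$. Expanding around $w$ gives, for $w\ge1$,
$$
\E[M^2N^2]\;=\;w^4+(2\nu-4\gamma)w^2+O(w).
$$
The event $\{M<0\}\cup\{N<0\}$ has probability at most $2e^{-w^2/2}$. By the Cauchy--Schwarz inequality, its contribution to this expectation is $O(w^4e^{-w^2/4})=O(1)$. So for $w$ above a universal constant, \eqref{eq:kappa} gives
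$$
\kappa\;\le\;\frac{w^4+2\nu w^2+O(1)}{w^4+(2\nu-4\gamma)w^2+O(w)}\;=\;1+\frac{4\gamma}{w^2}+O(w^{-3}).
$$
Both upper bounds now follow from \eqref{eq:lamkap} and $\gamma\le1$.

\emph{Lower bounds.}
Pitt's theorem gives $\Lambda(\Sigma)\ge0$, which covers $\rho=0$. For $\rho>0$, take $\delta\le1/15$ as in Theorem~\ref{th:mixture}, and let $T$ be uniform on $\{1,e^\delta\}$. Then $\kappa-1=\tanh^2(\delta/2)$, and hence $\lambda\ge\delta^2/9$. This proves \eqref{eq:order}.

For \eqref{eq:const}, it is enough by compactness to consider a sequence of matrices with $w\to\infty$ and $\rho\to\rho_\infty$. The case $\rho_\infty=0$ is clear. Otherwise fix $0<\sigma^2<\rho_0<\rho_\infty$ and $L>0$. The vector of Proposition~\ref{prop:sharp} is eventually associated. Its mixing variable $T=(1+\sigma[W]_L/w)^2$ satisfies $\E T\to1$ and $w^2\var(T)\to4\sigma^2\var([W]_L)$. Therefore
$$
\liminf w^2\Lambda(\Sigma)\;\ge\;2\sigma^2\var([W]_L).
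$$
Let $L\to\infty$ and $\sigma^2\uparrow\rho_\infty$.
\end{proof}

\section{Examples}\label{sec:ex}

A t-distribution with $k$ degrees of freedom is never exactly associated. Indeed, $\P(X_i>x,X_j<-x)$ has order $x^{-k}$ as $x\to\infty$, while the product of the two marginal probabilities has order $x^{-2k}$. This failure involves only rare events, so it is natural to ask when the distribution is close to an associated one.

\begin{prop}\label{prop:t}
Consider a sequence of matrices $\Sigma$ with $w\to\infty$, $\rho\to\rho_\infty>0$ and $\gamma\to\gamma_\infty$. Let $X$ have the t-distribution with scale matrix $\Sigma$ and $k$ degrees of freedom, where $k/w^2\to\beta\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $2\beta\rho_\infty\ge1$, the total variation distance from the law of $X$ to the set of associated $E(0,\Sigma)$ distributions tends to zero.
\item[(ii)] If $2\beta\gamma_\infty<1$, its total variation distance to the set of all associated distributions has a positive lower limit.
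\end{enumerate}
\end{prop}

\begin{proof}
Write $X=SZ$ with $k/S^2\sim\chi_k^2$, and put $\sigma_0^2=1/(2\beta)$. By Stirling's formula, the density of $\sqrt{2k}\,(S-1)$ converges pointwise to $\varphi$. By Scheff\'e's lemma, $w(S-1)$ converges in total variation to $\sigma_0W$.

(i) Fix $0<\sigma<\sigma_0$ and $L>0$. Since $\sigma^2<\rho_\infty$, the vector of Proposition~\ref{prop:sharp} is eventually associated. Its distance to $X$ is at most the distance between the two mixing laws. The latter converges to the distance between $\sigma[W]_L$ and $\sigma_0W$, which tends to zero as $\sigma\uparrow\sigma_0$ and $L\to\infty$.

(ii) Suppose that the distance tends to zero along a subsequence. By \eqref{eq:conc}, along a further subsequence $(M-w,\,w-N)$ converges in distribution and in second moments to a pair $(V,V')$ with covariance $\gamma_\infty$. Then
$$
\big(\max_iX_i-w,\;\min_iX_i+w\big)\;\longrightarrow\;(V+\sigma_0W,\;V'-\sigma_0W)
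$$
in distribution, with $W$ independent of $(V,V')$. The approximating associated vectors give the same limit, so the limit is associated by Proposition~\ref{prop:epw}. Its covariance is $\gamma_\infty-\sigma_0^2<0$, which contradicts \eqref{eq:hoeffding}.
\end{proof}

\begin{ex}[A finite star]\label{ex:star}
Fix $0<\rho<1$, let $Z_0,G_1,G_2,\ldots$ be independent standard normal variables, and put
$$
Z_i=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,G_i,\qquad 1\le i\le d-1 .
$$
One may think of $Z_0$ as a market index and of the $Z_i$ as stock returns. The graph of $(Z_0,\ldots,Z_{d-1})$ is a PPG, namely the star with center $0$, and for $d\ge3$ the smallest correlation is $\rho$. It is classical that $\max_{i<d}G_i-\sqrt{2\log d}\to0$ in $L^2$. So the largest and the smallest coordinate equal
$$
\sqrt\rho\,Z_0\pm\sqrt{2(1-\rho)\log d},
$$
up to errors that vanish in $L^2$. Hence $w^2\sim2(1-\rho)\log d$ and $\gamma\to\rho$. The two sides of \eqref{eq:const} agree, and
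$$
\Lambda(\Sigma)\;\sim\;\frac{\rho}{(1-\rho)\log d}\qquad\text{as }d\to\infty .
$$
In particular, neither factor $2$ in \eqref{eq:const} can be improved. If $k/\log d\to c\in(0,\infty)$, Proposition~\ref{prop:t} shows that the t-distribution approaches the associated class in total variation if and only if $c\ge(1-\rho)/\rho$. Dropping $Z_0$ gives the same conclusions for the equicorrelation matrix.
\end{ex}

\begin{ex}[An infinite star]
Let $\theta>0$ and $\epsilon_i=(\log(i+2))^{-\theta}$, and put
$$
Z_i=\sqrt{1-\epsilon_i^2}\,Z_0+\epsilon_iG_i,\qquad i\ge1 .
$$
Every initial segment of $(Z_0,Z_1,\ldots)$ has a star as its PPG, and all correlations are at least $1-\epsilon_1^2>0$. Since $\limsup_i|G_i|/\sqrt{2\log i}=1$ almost surely, the process is bounded exactly when $\theta\ge1/2$. By Theorem~\ref{th:infinite}, association forces Gaussianity if and only if $\theta<1/2$. The graph is the same for all $\theta$, and in every case $\Sigma_{ij}\to1$ as $i,j\to\infty$.
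\end{ex}

\begin{ex}[Margins do not determine association]
For normal vectors, association can be checked on pairs. For elliptical ones, no fixed dimension is enough. Take the infinite equicorrelation matrix with $0<\rho<1$, and fix $n\ge2$. Every $n\times n$ principal block has width at most $\sqrt{2\log n}$. So Theorem~\ref{th:mixture} gives a non-Gaussian elliptical sequence whose $n$-dimensional margins are all associated. By Theorem~\ref{th:infinite}, the sequence itself is not associated.
\end{ex}

\section{Discussion}

Among the classical notions of positive dependence, association is compatible with both sparsity and non-Gaussianity. Its cost is set by the Gaussian width. Since $w\le\sqrt{2\log d}$, correlations that are bounded away from zero always leave room for tail dependence of order $1/\log d$. When the width is also bounded, that room does not shrink with the dimension at all. Theorem~\ref{th:main} can also be read in the other direction. For a given correlation matrix, it gives a level of kurtosis above which some increasing functions of the data must be negatively correlated, even if every partial correlation is positive.

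Two points are not settled here. First, \eqref{eq:const} identifies the leading constant only when $\gamma-\rho\to0$; otherwise it leaves a factor of at most $1/\rho$. Second, we do not claim that the factor $\rho^3$ in \eqref{eq:order} is optimal as $\rho\to0$. That regime matters for graphs of large diameter, where the smallest correlation is typically very small.

\end{document}
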